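# Nearly Tight Bounds on the Number of Inference Calls Made by Deterministic Wrappers for Soft Evidence

Claude

*Autonomous unpublished manuscript*

A Bayesian network can absorb several soft evidences through a *wrapper*, a program that repeatedly gives virtual evidences to an inference engine and reads back marginals. This paper asks how many calls are needed. Suppose the evidences have tables of bounded size and are satisfied by some distribution within I-divergence $D\ge1$ of the prior. We give a deterministic wrapper that meets them to average total variation $\varepsilon$ with $O(\min\{(D/\varepsilon)^{2/3},\varepsilon^{-2}\}\log^4(D/\varepsilon))$ calls, regardless of the size of the network and the number of evidences. Accelerated gradient methods guarantee only $O(\sqrt D/\varepsilon)$. We prove that our bound is optimal among deterministic wrappers, up to the logarithmic factor, for engines of any finite precision. This lower bound requires the number of evidences to exceed a polynomial in $1/\varepsilon$ and the number of bits of precision.

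*Keywords*: Bayesian networks; soft evidence; virtual evidence; I-projection; oracle complexity.

## 1. Introduction

This paper studies the cost of belief update in a Bayesian network (BN) with many soft evidences. A *virtual evidence* is a likelihood ratio, and a standard engine absorbs any number of them in one call [16]. A *soft evidence* prescribes a posterior marginal [21]. A single soft evidence can be converted into a virtual evidence after one call [6]. With several of them, each conversion disturbs the others.

Peng, Zhang and Pan [17] addressed this difficulty with BN-IPFP-1, which runs the iterative proportional fitting procedure (IPFP) around an unmodified engine. They proved convergence and counted iterations in experiments. Their design raises the question answered here: how few calls can a wrapper of this kind make?

The best earlier bounds known to us come from convex optimization, because a call evaluates the gradient of a log-partition function. Let $D$ bound the I-divergence of the update and let $\varepsilon$ be the tolerated average error. Ellipsoid methods use a number of calls that grows polynomially with the number of evidences [18, 20]. Among bounds independent of that number, gradient descent gives $O(D/\varepsilon^2)$ and acceleration gives $O(\sqrt D/\varepsilon)$ [10, 15]. The latter is optimal for deterministic methods on general smooth convex functions [4].

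The exponent $2/3$ has appeared in three other settings. For quadratics of bounded trace it follows from the classical analysis of conjugate gradients [2]. Ball acceleration attains it with Newton steps [5], but a Hessian would cost a wrapper one call per table entry. The closest work is on matrix games, where Karmarkar, O'Carroll and Sidford [8, 9] and Kornowski and Shamir [11] obtained upper and lower bounds on the number of matrix-vector products. Their oracle multiplies by arbitrary vectors on both sides. In our setting this would mean reading and reweighting every joint instantiation, which an engine does not offer.

Our results are the following.

1. For consistent evidences with bounded tables, we develop BN-PROX, a deterministic wrapper that makes $O((D/\varepsilon)^{2/3}\log^4(D/\varepsilon))$ calls. It uses Jeffrey's rule on an auxiliary Gaussian distribution to learn the changing covariance of the posterior.
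2. We prove that every deterministic wrapper needs $\Omega(\min\{(D/\varepsilon)^{2/3},\varepsilon^{-2}\})$ calls to a finite-precision engine when there are sufficiently many binary evidences. The wrapper may enter any likelihoods, including hard evidence, and may compute without limit between calls.

Section 2 gives preliminaries and Section 3 states the two bounds. Section 4 develops BN-PROX, Section 5 constructs the hard networks, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Preliminaries

Let $P(X)$ be the joint distribution of a BN on finitely many finite-valued variables. Let $\mathbf R=(R(Y^1),\dots,R(Y^m))$ be soft evidences on subsets $Y^j\subseteq X$, which may overlap. Each table $R(Y^j)$ has at most $\kappa$ entries, and $d\le\kappa m$ is the total number of entries. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

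### 2.1. *Soft and virtual evidences*

The I-divergence is $I(Q\|P)=\sum_xQ(x)\log(Q(x)/P(x))$, and the total variation is $\delta(P,Q)=\sum_x|P(x)-Q(x)|$.

**Definition 1.** The pair $(P,\mathbf R)$ is *$D$-admissible* if some distribution $Q^*$ satisfies $Q^*(Y^j)=R(Y^j)$ for all $j$ and $I(Q^*\|P)\le D$. The *error* of a distribution $Q$ is
$$\operatorname{err}(Q)=\frac1m\sum_{j=1}^m\delta\big(Q(Y^j),R(Y^j)\big).$$

Nonnegative likelihoods $L=(L_1,\dots,L_m)$ produce the posterior $Q_L(x)\propto P(x)\prod_jL_j(y^j)$, provided the normalizing constant is positive. This posterior is the I-projection of $P$ onto its own marginals [7]. Thus $\operatorname{err}(Q_L)\le\varepsilon$ means that $Q_L$ is the exact update for evidences within average distance $\varepsilon$ of $\mathbf R$.

### 2.2. *The log-partition function*

Let $a(x)\in\mathbb R^d$ have the entries $(\mathbf 1[x\text{ agrees with }y^j]-R(y^j))/\sqrt{2m}$. Then $|a(x)|\le1$. Put
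$$f(\theta)=\log\sum_xP(x)e^{\theta\cdot a(x)},\qquad Q_\theta(x)=P(x)e^{\theta\cdot a(x)-f(\theta)}.$$
The distribution $Q_\theta$ results from the likelihoods $\exp(\theta_{j,y^j}/\sqrt{2m})$. The gradient $\nabla f(\theta)$ has the entries $(Q_\theta(y^j)-R(y^j))/\sqrt{2m}$, so
$$\operatorname{err}(Q_\theta)\le\sqrt{2\kappa}\,|\nabla f(\theta)|.\tag{1}$$
We have $f(0)=0$. For a $D$-admissible pair, Jensen's inequality gives $f(\theta)\ge\theta\cdot E_{Q^*}a-I(Q^*\|P)\ge-D$.

The Hessian $H(\theta)$ of $f$ is the covariance of $a$ under $Q_\theta$. It equals $Z(\theta)^TZ(\theta)$, where $Z(\theta)$ has the rows $\sqrt{Q_\theta(x)}\,(a(x)-\nabla f(\theta))^T$ and $\|Z(\theta)\|_F\le1$. Define
$$B_f(\theta,z)=f(\theta)-f(z)-\nabla f(z)\cdot(\theta-z),\qquad\eta(\theta,z)=\big|\sqrt{Q_\theta}-\sqrt{Q_z}\big|.$$

**Lemma 1.** *For all $\theta$ and $z$:*

*(a) $B_f(\theta,z)\ge\eta(\theta,z)^2$;*

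*(b) $H(\theta)\preceq e^{2|\theta-z|}H(z)$;*

*(c) $\|Z(\theta)-Z(z)\|_F\le4\eta(\theta,z)$.*

## 3. The Cost of Soft Evidences

**Definition 2.** A call to a *$b$-bit engine* supplies likelihoods $L$ and returns all entries of $Q_L(Y^1),\dots,Q_L(Y^m)$, each with an arbitrary error of at most $2^{-b}$. A *wrapper* is given $\mathbf R$, $D$ and $\varepsilon$, and accesses the network only through calls. On every $D$-admissible pair it must output likelihoods $L$ with $\operatorname{err}(Q_L)\le\varepsilon$.

Below, $c$ and $\varepsilon_0$ are positive absolute constants, as are the constants implicit in $O$ and $\Omega$.

**Theorem 1.** *Let $D\ge1$, $0<\varepsilon\le1/2$ and $b\ge c\log(\kappa D/\varepsilon)$. There is a deterministic wrapper for $b$-bit engines whose number of calls is*
$$O\Big(\min\big\{\kappa^{1/3}(D/\varepsilon)^{2/3},\ \kappa\varepsilon^{-2}\big\}\log^4(\kappa D/\varepsilon)\Big).$$

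**Theorem 2.** *Let $D\ge1$, $0<\varepsilon\le\varepsilon_0$, $b\ge1$ and $m\ge(b/\varepsilon)^c$. Let $\mathbf R$ prescribe the uniform distribution for each of $m$ binary variables. Every deterministic wrapper for $b$-bit engines makes*
$$\Omega\big(\min\{(D/\varepsilon)^{2/3},\ \varepsilon^{-2}\}\big)$$
*calls in the worst case. This holds already for naive Bayes networks whose hidden root has $O(m/\varepsilon^2)$ states.*

For bounded $\kappa$, the two bounds differ by a factor $O(\log^4(D/\varepsilon))$ wherever both apply.

## 4. BN-PROX

By (1), it suffices to make $|\nabla f|$ small. In this section $\varepsilon\le1/2$ denotes the target for $|\nabla f|$, and each call gives $\nabla f$ with Euclidean error at most $\zeta$. Set
$$W=D/\varepsilon,\qquad T=W^{2/3},\qquad\mu=\frac{\varepsilon^2}{16D},\qquad F(\theta)=f(\theta)+\frac\mu2|\theta|^2,$$
$$\Lambda(\gamma)=\frac{\mu(1+\gamma)}{\gamma^2},\qquad\lambda=\Lambda(1/T)\in\Big[\frac D{16T},\frac D{8T}\Big].$$
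Let $\ell$ be the least positive integer with $2^\ell>40(\ell+3)T$, and put $\lambda_0=\lambda/(\ell+1)$. We fix sufficiently large absolute constants $K$, $c_1$ and $c_2$, in that order, and take $\zeta=W^{-c_2}$.

An accelerated proximal method needs about $T$ steps, each with a quadratic penalty of strength $\lambda$. We will learn the covariances needed for all these steps together, at a cost of about $D/\lambda$ calls, which is again of order $T$.

The outer method follows Monteiro and Svaiter [13]. Charging corrections to a Frobenius norm and splitting the trajectory dyadically are ideas from Refs. 8 and 9. The new element is a joint model of all the covariances, which requires only variance measurements and no access to $Z(\theta)$.

### 4.1. *Learning covariances by Jeffrey's rule*

The algorithm visits *anchors* $\theta_0,\theta_1,\dots$ with indices below $2^\ell$. For $k\ge1$, let $2^{e(k)}$ be the largest power of two dividing $k$, and call $k^-=k-2^{e(k)}$ the *parent* of $k$. The path from $k$ through its ancestors to $0$ has at most $\ell+1$ nodes. For $u\in\mathbb R^d$, let $u^{[k]}\in(\mathbb R^d)^{2^\ell}$ contain a copy of $u$ in each block on this path and zeros elsewhere.

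We maintain a positive definite matrix $M$ on this larger space, initially $\lambda_0I$. The form $M_k(u)=(u^{[k]})^TMu^{[k]}$ serves as an estimate of
$$G_k(u)=u^TH(\theta_k)u+\lambda_0|u^{[k]}|^2.$$
For a unit vector $u$, calls at $\theta_k$ and $\theta_k+\sqrt\zeta\,u$ give $u^TH(\theta_k)u$ with error $O(\sqrt\zeta)$, by Lemma 1(b). Hence two calls determine $G_k(u)$ to within five percent.

To *test* a direction $u\ne0$, measure $G_k(u)$. If the result exceeds $2M_k(u)$, put $t=-1/2$. If it is below $M_k(u)/2$, put $t=1$. In either case make the *correction*
$$M^{-1}\leftarrow M^{-1}+t\,\frac{u^{[k]}(u^{[k]})^T}{M_k(u)}.\tag{2}$$
Otherwise $u$ *passes*, and then $M_k(u)/3\le G_k(u)\le3M_k(u)$.

Equation (2) is Jeffrey's rule for a Gaussian distribution with covariance $M$. It doubles or halves the variance of one linear statistic and preserves the conditional distribution given that statistic, as in Gaussian proportional fitting [19].

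**Lemma 2.** *At any time, the number of corrections made is at most*
$$\frac7{\lambda_0}\Big(1+16\sum_{k\ge1}\eta(\theta_k,\theta_{k^-})^2\Big),$$
*where the sum is over the anchors visited so far.*

### 4.2. *One proximal step*

Given an anchor $\theta_k$, an auxiliary point $v$ and a step size $\gamma\in(0,1/T]$, put $\Lambda=\Lambda(\gamma)\ge\lambda$ and
$$\xi=\frac{\theta_k+\gamma v}{1+\gamma},\qquad\Psi(z)=F(z)+\frac\Lambda2|z-\xi|^2.$$
Let $z^*$ minimize $\Psi$. The *size* of the step, used only in the analysis, is
$$\rho(\gamma)=\frac\Lambda2|z^*-\xi|^2+B_F(\theta_k,z^*).$$

**Procedure ATTEMPT$(\gamma)$.** Let $J=1+\lceil K^2\log(1/\zeta)\rceil$.

1. Put $\|u\|^2=M_k(u)+\Lambda|u|^2$ and $z_0=\xi$. For $j=0,\dots,J-1$, obtain the reported value $\hat g_j$ of $\nabla\Psi(z_j)$ and set
$$z_{j+1}=\arg\min_{|z-\xi|\le2}\Big\{\hat g_j\cdot z+\frac K2\|z-z_j\|^2\Big\}.$$
2. Test a leading eigenvector of $M_k$ and all nonzero vectors $z_{j+1}-z_j$ and $z_J-z_j$. As soon as a correction is made, return to Step 1.
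3. If the reported value of $|\nabla\Psi(z_J)|$ is at most $\zeta^{1/8}$, succeed and return $z_J$. Otherwise fail.

**Lemma 3.** *Suppose $W^{-c_1}/2\le\gamma\le1/T$ and the procedure reaches Step 3. If it succeeds, then $|z_J-z^*|\le2\zeta^{1/8}/\lambda$. If $\rho(\gamma)\le\lambda$, it succeeds.*

### 4.3. *The algorithm and its performance*

Lemma 2 is useful only if anchors stay close to their parents. We enforce this by averaging the current point with stored earlier points.

**Algorithm BN-PROX.** Start with $\theta=0$. Perform the following *stage* $\lceil\log_2(16D/\varepsilon^2)\rceil$ times, and output $\theta$.

1. Set $\theta_0$, $v$ and the registers $\varphi_0,\dots,\varphi_\ell$ equal to $\theta$. Set $M=\lambda_0I$ and $k=0$.
2. Repeat until the chosen step sizes sum to at least $4(\ell+2)$:

   2.1. If ATTEMPT$(1/T)$ succeeds, choose $\gamma=1/T$. Otherwise bisect $[0,1/T]$, moving the lower end after a success and the upper end after a failure, until the length is at most $W^{-c_1}$. Then choose the lower end as $\gamma$.

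   2.2. Let $z$ and $\xi$ be the returned point and the center of the successful attempt at $\gamma$. Set $v\leftarrow v+(1+1/\gamma)(z-\xi)$, $\varphi_0\leftarrow z$ and $k\leftarrow k+1$.

   2.3. Let $\theta_k$ be the average of $\varphi_0,\dots,\varphi_{e(k)+1}$, and overwrite these registers with $\theta_k$.
3. Let $\theta$ be the average of the points $z$ of this stage, weighted by their step sizes.

**Theorem 3.** *If $f\ge-D$ with $D\ge1$, then BN-PROX is well defined and outputs $\theta$ with $|\nabla f(\theta)|\le\varepsilon$ after $O(T\log^4W)$ calls.*

The work between calls consists of linear algebra on $M$ and the minimization of explicit convex quadratics over balls. The joint distribution is never formed. The proof uses only the bound $|a(x)|\le1$, so Theorem 3 also applies to general moment constraints with features in the unit ball.

## 5. Networks that Require Many Calls

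The proof of Theorem 2 constructs the network while answering the wrapper, in the manner of a resisting oracle [14]. The following example, which is only motivation, explains the exponent.

**Example 1.** Let $e_1,\dots,e_N$ be orthonormal and let $e_{N+1}=0$. Let $a$ equal $e_k-qe_{k+1}$ with probability $(1-q)q^{k-1}$ for $k\le N$, and equal $0$ with probability $q^N$. If $\theta$ involves only $e_1,\dots,e_{j-1}$, the coordinates of $\nabla f(\theta)$ beyond the $j$th cancel. Each call therefore reveals one new direction. The coordinates of each nonzero value of $a$ sum to at least $1-q$. With $1-q$ of order $D/N$, the gradient has norm $\Omega(D/N^{3/2})$ throughout the first $N/2$ calls.

To transfer this example to binary variables we must hide sign vectors, and these cannot in general be chosen orthogonal to the earlier queries.

### 5.1. *Hiding a sign vector*

The root of the network determines a vector $S\in\{\pm1\}^m$. The evidence variables $X_i$ are independent noisy copies of the $S_i$, each flipped with probability $p=\varepsilon^2$. A call then reweights $S=s$ in proportion to $e^{h\cdot s}$, for a *field* $h$ with
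$$|h_i|\le h_0=\tfrac12\log((1-p)/p).$$
This covers hard evidence as well. For a given call, the posterior mean of $X_i$ is an affine function of the posterior mean of $S_i$, with slope in $[0,1]$.

Consider a group of $r$ coordinates, with uniform distribution $U$ on $\{\pm1\}^r$. Let $h^1,h^2,\dots$ be the successive fields restricted to this group. In this section $\zeta>0$ is a new small parameter. A *level-$j$ cell* is a maximal set on which $h^1\cdot s/\zeta,\dots,h^j\cdot s/\zeta$, rounded toward zero, are all constant. Each cell splits into at most $\omega=2h_0r/\zeta+1$ cells of the next level.

Declare the whole cube *good* at level $0$. A level-$j$ cell is good if it lies in a good cell of level $j-1$ and has measure at least $(\zeta/\omega)^j$. The good subcells of a good cell then cover at least a fraction $1-\zeta$ of it. Negation maps good cells to good cells. Let $U_j$ be the unnormalized restriction of $U$ to the good level-$j$ cells.

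**Lemma 4.** *Fix $h^1,\dots,h^k$. Suppose $r$ exceeds an absolute constant and $(\zeta/\omega)^{k+1}\ge\exp(-r^{1/3}/2)$. For all but a fraction $1/r$ of the vectors $u\in\{\pm1\}^r$, there are nonnegative measures $\nu^+,\nu^-$ and a set $\Gamma$ with these properties:*

*(a) $\Gamma$ lies in the union of the good level-$k$ cells and covers at least a fraction $1-3\zeta$ of each;*

*(b) for every level-$k$ cell $C$,*
$$\nu^\pm(C)=U(C\cap\Gamma),\qquad\int_Cs\,d(\nu^++\nu^-)=2\int_{C\cap\Gamma}s\,dU;$$

*(c) $\nu^\pm$ is supported within Hamming distance $2r^{0.9}$ of $\pm u$.*

### 5.2. *The network*

Let $N\equiv2\pmod4$, $n\ge8$, $q=1-2/n$ and $\pi_k=(1-q)q^{k-1}$. Divide $2nr$ coordinates into two *sides*, each consisting of $n$ groups of size $r$. "Side $k$" means side $k\bmod2$. Draw independent uniform sign vectors $u_1,\dots,u_N$, with $u_k$ on side $k$, and a further one $u_0$ on all coordinates.

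On receiving call $k$, apply Lemma 4 to $u_k$ in each group of side $k$. This gives measures $\nu_k^\pm$ on those groups. After call $N$, apply the lemma at level $N$ to $u_0$ in every group. Let $\tau$ be the average of the two resulting measures and their images under negation. Then $\tau$ has mean zero.

The distribution of $S$ is the normalized sum of the following components. Within a component, groups are combined by taking product measures.

- Component $k<N$ has weight $\pi_k$. It uses $\nu_k^+$ on all groups of side $k$. On the other side it uses $\nu_{k+1}^+$ on one uniformly chosen group and $\nu_{k+1}^-$ on the rest.
- Component $N$ has weight $\pi_N$. It uses $\nu_N^+$ on side $N$ and $\tau$ on the other side.
- The *terminal* component has weight $q^N$ and uses $\tau$ everywhere.

Call $j$ must be answered before this distribution is complete. We answer it with the exact posterior of a provisional measure $P_j$ that has three parts. The first consists of components $1,\dots,j-1$. The second has weight $\pi_j$ and uses $\nu_j^+$ on side $j$ and $U_j$ on the other side. The third has weight $q^j$ and uses $U_j$ everywhere. Thus answer $j$ depends only on $u_1,\dots,u_j$.

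## 6. Conclusions

For many consistent soft evidences with bounded tables, we have determined the worst-case number of calls that a deterministic wrapper needs from a finite-precision engine. Up to logarithmic factors it is $\min\{(D/\varepsilon)^{2/3},\varepsilon^{-2}\}$, provided the engine has at least logarithmically many bits. The gain over general smooth optimization comes from two properties of posteriors. Their covariance has bounded trace, and changing it consumes I-divergence.

The lower bound does not cover randomized wrappers or engines that return exact real numbers. The upper bound controls the average error, and we have not proved the same rate for the largest error. The constants in BN-PROX are large, and we make no claim about its practical speed.

## Appendix

**Proof of Lemma 1.**

(a) Direct substitution gives $B_f(\theta,z)=I(Q_z\|Q_\theta)$. By Jensen's inequality this is at least $-2\log\sum_x\sqrt{Q_z(x)Q_\theta(x)}\ge\eta^2$.

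(b) We have $Q_\theta\le e^{2|\theta-z|}Q_z$ pointwise, and a variance is the least mean squared deviation from a constant.

(c) Row $x$ of $Z(\theta)-Z(z)$ is
$$\big(\sqrt{Q_\theta(x)}-\sqrt{Q_z(x)}\big)(a(x)-\nabla f(\theta))+\sqrt{Q_z(x)}\,(\nabla f(z)-\nabla f(\theta)).$$
The first part has Frobenius norm at most $2\eta$. The second has norm $|\nabla f(z)-\nabla f(\theta)|\le\delta(Q_\theta,Q_z)\le2\eta$. □

**Proof of Lemma 2.**

Fix a finite initial part of the run. Form a matrix $\mathbf Z$ by placing side by side the blocks $Z(\theta_0)$ and $Z(\theta_k)-Z(\theta_{k^-})$ for $k\ge1$, with zero blocks for unvisited indices. Put $G=\mathbf Z^T\mathbf Z+\lambda_0I$. The blocks telescope along each path, so $\mathbf Zu^{[k]}=Z(\theta_k)u$ and $(u^{[k]})^TGu^{[k]}=G_k(u)$.

We use a potential familiar from quasi-Newton methods [3],
$$\Phi(M)=\operatorname{tr}(M^{-1}G-I)-\log\det(M^{-1}G)\ge0.$$
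Initially $\Phi\le\|\mathbf Z\|_F^2/\lambda_0$. Correction (2) preserves positive definiteness and changes $\Phi$ by
$$t\,G_k(u)/M_k(u)-\log(1+t).$$
If $t=-1/2$, the ratio $G_k(u)/M_k(u)$ is at least $1.9$. If $t=1$, it is at most $0.53$. In both cases $\Phi$ falls by more than $1/7$. Lemma 1(c) bounds $\|\mathbf Z\|_F^2$ as required. □

In the next two proofs, a *polynomial* quantity is one bounded by a fixed power of $W$ whose exponent does not depend on $c_2$.

**Proof of Lemma 3.**

Success gives $|\nabla\Psi(z_J)|\le2\zeta^{1/8}$. Since $\Psi$ is $\lambda$-strongly convex, the first claim follows.

Suppose $\rho(\gamma)\le\lambda$. Then $|z^*-\xi|\le\sqrt2$, and $\eta(\theta_k,z^*)^2\le\lambda$ by Lemma 1(a). By Lemma 1(c), the numbers $|Z(z^*)u|$ and $|Z(\theta_k)u|$ differ by at most $4\sqrt\lambda\,|u|$. By Lemma 1(b), $H(z)$ is within a factor $e^8$ of $H(z^*)$ on the ball $\mathcal B=\{z:|z-\xi|\le2\}$.

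Since $\mu\le\lambda\le\Lambda$, the forms $u^T\nabla^2\Psi(z)u$ and $G_k(u)+\Lambda|u|^2$ therefore agree within an absolute constant factor on $\mathcal B$. With $K$ large enough, every direction $u$ that passes satisfies
$$\|u\|^2/K\le u^T\nabla^2\Psi(z)u\le K\|u\|^2\qquad(z\in\mathcal B).\tag{A-1}$$

Consider the last execution of Step 1, for which all tests pass. The eigenvector test gives $\|u\|^2\le(3+3\lambda+\Lambda)|u|^2$ for every $u$, and this factor is polynomial. For $w\in\mathcal B$, optimality of $z_{j+1}$ gives
$$\hat g_j\cdot(z_{j+1}-w)+\tfrac K2\|z_{j+1}-z_j\|^2\le\tfrac K2\big(\|w-z_j\|^2-\|w-z_{j+1}\|^2\big).$$
Applying (A-1) to $z_{j+1}-z_j$, we obtain
$$\Psi(z_{j+1})-\Psi(w)\le\tfrac K2\big(\|w-z_j\|^2-\|w-z_{j+1}\|^2\big)-B_\Psi(w,z_j)+4\zeta.\tag{A-2}$$

Taking $w=z_j$ shows that $\Psi$ increases by at most $4\zeta$ per iteration. Next take $w=z_J$. The left side of (A-2) is at least $-4(J-1)\zeta$, and (A-1) gives $B_\Psi(z_J,z_j)\ge\|z_J-z_j\|^2/(2K)$. Hence
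$$\|z_J-z_{j+1}\|^2\le(1-K^{-2})\|z_J-z_j\|^2+8J\zeta/K.$$
By the choice of $J$,
$$\|z_J-z_{J-1}\|^2\le\zeta\|z_J-z_0\|^2+8KJ\zeta.$$

Finally, take $w=z^*$ and $j=J-1$ in (A-2). This bounds $\Psi(z_J)-\Psi(z^*)$ by a polynomial multiple of $\sqrt{J\zeta}$. Smoothness gives $|\nabla\Psi(z_J)|^2\le2(2+\Lambda)(\Psi(z_J)-\Psi(z^*))$. So $|\nabla\Psi(z_J)|$ is at most a polynomial multiple of $(J\zeta)^{1/4}$, and Step 3 succeeds when $c_2$ is large. □

**Proof of Theorem 3.**

Let $\theta^\circ$ minimize $F$, with value $F^\circ$. Consider a stage that starts with $F(\theta)-F^\circ\le\Delta$, where $\varepsilon^2/16\le\Delta\le D$. The first stage has $\Delta=D$. Define
$$\mathcal E=\sum_{i=0}^\ell(F(\varphi_i)-F^\circ)+\frac\mu2|v-\theta^\circ|^2.$$
By strong convexity, $\mathcal E\le(\ell+2)\Delta$ initially. We argue by induction over the steps that $\mathcal E\le(\ell+3)\Delta$ and $k<2^\ell$. In particular, the registers and $v$ have polynomial norm, with an exponent independent of $c_1$ as well.

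(1) *The search for $\gamma$.* Put $\alpha=\gamma^2/(\mu(1+\gamma))$. Then
$$z^*+\alpha\nabla F(z^*)=\xi,\qquad\rho=\tfrac\alpha2|\nabla F(z^*)|^2+B_F(\theta_k,z^*).$$
These formulas extend to $\gamma=0$, where $\rho=0$. We have $|z^*-\theta^\circ|\le|\xi-\theta^\circ|$, and differentiation in $\gamma$ gives
$$(I+\alpha\nabla^2F(z^*))(z^*)'=\xi'-\alpha'\nabla F(z^*).$$
So $\rho$ has a polynomial Lipschitz constant on $[0,1/T]$, independent of $c_1$. Choose $c_1$ so that $\rho$ varies by at most $\lambda/2$ on intervals of length $W^{-c_1}$.

When bisection is used, its upper end has $\rho>\lambda$ by Lemma 3. The chosen lower end therefore has $\rho\ge\lambda/2$. In particular it is positive and comes from a successful attempt. Every attempted $\gamma$ is at least $W^{-c_1}/2$.

(2) *The proximal step.* Before Step 2.2 we have $\varphi_0=\theta_k$. Suppose first that $z=z^*$, and put $g=\nabla F(z^*)=\Lambda(\xi-z^*)$. The new auxiliary point is $v'=v-\gamma g/\mu$. Add the relations
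$$F(z^*)-F(\theta_k)=g\cdot(z^*-\theta_k)-B_F(\theta_k,z^*),$$
$$\gamma(F(z^*)-F^\circ)\le\gamma\,g\cdot(z^*-\theta^\circ),$$
$$\frac\mu2\big(|v'-\theta^\circ|^2-|v-\theta^\circ|^2\big)=-\gamma\,g\cdot(v-\theta^\circ)+\frac{1+\gamma}{2\Lambda}|g|^2.$$
The inner products sum to $(1+\gamma)g\cdot(z^*-\xi)=-(1+\gamma)|g|^2/\Lambda$. Thus $\mathcal E$ falls by at least $\gamma(F(z)-F^\circ)+\rho(\gamma)$.

For the actual $z$, Lemma 3 shows that the same holds up to a polynomial multiple of $\zeta^{1/8}$. For large $c_2$, these errors total at most $\Delta$ over $2^\ell$ steps.

(3) *The averaging.* Step 2.3 lowers $\mathcal E$ by $\sum_{i\le e(k)+1}B_F(\varphi_i,\theta_k)$, because the linear terms cancel. The register $\varphi_{e(k)+1}$ was last written at time $k^-$, so it held $\theta_{k^-}$. By Lemma 1(a), the decrease is at least $\eta(\theta_k,\theta_{k^-})^2$.

(4) *Counting.* Parts (2) and (3) maintain the bound on $\mathcal E$. Since $\mathcal E\ge0$, they also give
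$$\sum_{\text{steps}}\big[\gamma(F(z)-F^\circ)+\rho(\gamma)+\eta(\theta_k,\theta_{k^-})^2\big]\le(\ell+3)\Delta.\tag{A-3}$$
At most $4(\ell+3)T$ steps have $\gamma=1/T$. By (A-3), at most $2(\ell+3)D/\lambda\le32(\ell+3)T$ steps use bisection. Hence $k$ stays below $2^\ell$, which completes the induction.

Lemma 2 and (A-3) bound the number of corrections by $O(\ell^2T)$. In particular, every attempt reaches Step 3. There are $O(\log W)$ attempts per step, and each start or restart of an attempt costs $O(\log W)$ calls. A stage therefore uses $O(T\log^3W)$ calls.

(5) *The output.* By convexity and (A-3), the stage ends with
$$F(\theta)-F^\circ\le\frac{(\ell+3)\Delta}{4(\ell+2)}\le\frac\Delta2.$$
After the last of the $O(\log W)$ stages, the gap is at most $\varepsilon^2/16$. Since $\nabla^2F\preceq2I$, we get $|\nabla F(\theta)|\le\varepsilon/2$. Since $F^\circ\le0$ and $f\ge-D$, we also get $\mu|\theta|^2/2\le2D$, and so $\mu|\theta|\le\varepsilon/2$. Thus $|\nabla f(\theta)|\le\varepsilon$. □

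**Proof of Theorem 1.**

Put $\bar\varepsilon=\varepsilon/\sqrt{2\kappa}$. A call gives $\nabla f$ with error at most $\sqrt\kappa\,2^{-b}$. Theorem 3 with target $\bar\varepsilon$, together with (1), gives the first bound.

The second bound follows from the known technique of recursive regularization [1]. Put
$$n=\lceil\log_2(16D/\bar\varepsilon^2)\rceil,\qquad\sigma=\bar\varepsilon/(4n),\qquad\Delta_i=2^{-i}D,\qquad\mu_i=\sigma^2/\Delta_i.$$
Start with $F_0=f$ and $\theta_0=0$. Given $\theta_i$ with $F_i(\theta_i)-\inf F_i\le\Delta_i$, let $F_{i+1}=F_i+\frac{\mu_i}2|\cdot-\theta_i|^2$. Then find $\theta_{i+1}$ that minimizes $F_{i+1}$ to within $\Delta_{i+1}$.

For $i<k$, summing the optimization errors gives $F_{i+1}(\theta_k)\le F_k(\theta_k)\le F_i(\theta_i)+\Delta_i$. Hence $\frac{\mu_i}2|\theta_k-\theta_i|^2\le2\Delta_i$, that is,
$$\mu_i|\theta_k-\theta_i|\le2\sigma.\tag{A-4}$$
The minimizer of $F_{k+1}$ lies within $r_k=\sqrt2\,\Delta_k/\sigma$ of $\theta_k$. On this ball $|\nabla F_{k+1}|\le3$, by (A-4). Averaged projected gradient descent with $t$ calls has error $O(r_k/\sqrt t+r_k\sqrt\kappa\,2^{-b})$. So $O(\sigma^{-2})$ calls suffice to find $\theta_{k+1}$.

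Finally, $\nabla^2F_n\preceq(1+\sigma^2/\Delta_n)I$ gives $|\nabla F_n(\theta_n)|^2\le2(\Delta_n+\sigma^2)\le\bar\varepsilon^2/4$. By (A-4), $|\nabla f(\theta_n)|\le\bar\varepsilon/2+2n\sigma=\bar\varepsilon$. The total number of calls is $O(n^3/\bar\varepsilon^2)$. The wrapper runs whichever method has the smaller bound. □

**Proof of Lemma 4.**

We use the following consequence of the bounded differences inequality [12]. If $A,A'\subseteq\{\pm1\}^r$ are at Hamming distance at least $t$, then
$$U(A)U(A')\le e^{-t^2/r}.\tag{A-5}$$

In each good cell $C$, choose a maximal family of disjoint ordered pairs $(s,s')$ whose two members agree in at most $r^{2/3}$ coordinates. The set $A$ of unpaired points is at distance greater than $r^{2/3}$ from $-A$. Therefore $U(A)\le\exp(-r^{1/3}/2)\le\zeta U(C)$.

The sum $\sigma=s+s'$ takes at most $V=(2r+1)^{r^{2/3}}$ values. Let $A_{C,\sigma}$ be the set of first members of the pairs in $C$ with sum $\sigma$. Discard these pairs if $U(A_{C,\sigma})<\zeta U(C)/V$. This removes measure at most $2\zeta U(C)$. Let $\Gamma$ be the union of the remaining pairs. Then (a) holds.

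For large $r$, each remaining set $A_{C,\sigma}$ has measure at least $\exp(-r^{3/4})$. These sets are disjoint, so there are at most $\exp(r^{3/4})$ of them. By (A-5), a uniform $u$ is within distance $r^{0.9}$ of all of them, except with probability at most $\exp(2r^{3/4}-r^{4/5})\le1/r$.

For such a $u$, choose $s\in A_{C,\sigma}$ nearest to $u$. Give $\nu^+$ the mass $2U(A_{C,\sigma})$ at $s$, and give $\nu^-$ the same mass at its partner $\sigma-s$. Do this for every remaining $(C,\sigma)$. Both points lie in $C$ and their sum is $\sigma$, which proves (b). The partner is within distance $r^{2/3}$ of $-s$, which proves (c). □

**Proof of Theorem 2.**

(1) *Parameters.* Let $c_0$ be a small absolute constant. Let $N$ be the largest integer congruent to $2$ modulo $4$ with
$$N\le c_0\min\{(D/\varepsilon)^{2/3},\varepsilon^{-2}\}.$$
For small $\varepsilon_0$, it is at least half of the right side. Put $D'=\min\{D,N\}$ and $n=\lceil8N/D'\rceil$. Then
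$$8\le n\le9N/D',\qquad D'/N^{3/2}\ge\varepsilon/\sqrt{c_0}.\tag{A-6}$$
Take $\zeta=c_02^{-b}/(nN)$, $r=\lfloor m/(2n)\rfloor$ and $m'=2nr\ge m/2$. The remaining $m-m'$ variables are independent and uniform, and we ignore them.

If $m\ge(b/\varepsilon)^c$ with $c$ large, Lemma 4 applies at every level up to $N$. We may also assume $r^{0.1}\ge300n\sqrt N$ and $D'\le\varepsilon m'$.

Run the wrapper against the answers of Section 5.2. If it stops before $N$ calls, treat its output as the next call and add arbitrary calls until there are $N$. The level-$k$ cells are independent of $u_k$, and the level-$N$ cells are independent of $u_0$. So all applications of Lemma 4 succeed with probability at least $1-(N+2)n/r$.

Let $w\in\{\pm1\}^{m'}$ be the coordinatewise majority of those $u_1,\dots,u_N$ that are defined on each side. There are $N/2$ of them, an odd number. The correlation of the majority with one vote is
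$$\beta=\frac2N\,E\big|\text{sum of }N/2\text{ uniform signs}\big|\ge\frac1{\sqrt{2N}}.$$
By Hoeffding's inequality, with probability close to one, in every group and for every $u_k$ defined on it,
$$|w\cdot u_k-\beta r|\le r^{0.9}\quad(k\ge1),\qquad|w\cdot u_0|\le r^{0.9}.\tag{A-7}$$
Fix vectors for which all these events occur.

(2) *The answers are accurate.* Fix call $j$ and one group. For a measure $\nu$ on this group put
$$\alpha(\nu)=\frac{\int e^{h^j\cdot s}\,d\nu}{\int e^{h^j\cdot s}\,dU_j},\qquad\bar s(\nu)=\frac{\int s\,e^{h^j\cdot s}\,d\nu}{\int e^{h^j\cdot s}\,dU_j}.$$
On a level-$j$ cell the exponential varies by a factor at most $e^{2\zeta}$. For $k\ge j$, the set $\Gamma$ constructed at level $k$ lies in the good level-$j$ cells and covers a fraction $1-O(N\zeta)$ of each. Lemma 4(b) therefore gives, coordinatewise,
$$\alpha(\nu_k^\pm)=1+O(N\zeta),\qquad\bar s(\nu_k^\pm)=\bar s(U_j)\pm d_k+O(N\zeta).\tag{A-8}$$
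Here $d_k=(\bar s(\nu_k^+)-\bar s(\nu_k^-))/2$ has bounded entries. Because negation preserves good cells, $\tau$ satisfies (A-8) without the term $d_k$. Set $d_k=0$ when the group is not on side $k$.

Call components $j,\dots,N$ together with the terminal component the *tail*. Their weights sum to $q^{j-1}$. Measure reweighted mass in units of the product, over all groups, of $\int e^{h^j\cdot s}dU_j$. By (A-8), each tail component then has its original weight times $1+O(nN\zeta)$.

On a group of side $k$, component $k-1$ uses $\nu_k^+$ with probability $1/n$ and $\nu_k^-$ otherwise. It contributes $-q\pi_{k-1}d_k$ to the first moment. Since $q\pi_{k-1}=\pi_k$, the first moment of the tail on our group is
$$q^{j-1}\bar s(U_j)+\sum_{k=j}^N\pi_kd_k-\sum_{k=j+1}^Nq\pi_{k-1}d_k=q^{j-1}\bar s(U_j)+\pi_jd_j,$$
up to an error $O(nN\zeta)q^{j-1}$ in each coordinate.

The last two parts of $P_j$ have the same mass and first moment, up to the same error. The earlier components of the two measures are identical. Hence their posterior means of $S$ differ by $O(nN\zeta)$ in every coordinate. For small $c_0$, all answers are valid answers of a $b$-bit engine for the final network.

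(3) *Admissibility.* Since $n\ge8$, we have $\log(1/q)\le8/(3n)$, and so $q^N\ge e^{-D'/3}$. The terminal component thus has prior probability at least $(1-O(nN\zeta))e^{-D'/3}\ge e^{-D'}$. Let the root record whether this component was chosen. Conditioning on it makes every $X_i$ uniform, at I-divergence at most $D'\le D$.

(4) *The hidden signs remain biased.* Suppose the wrapper stops after fewer than $N/2$ calls. Its output is then call $j\le N/2$. Let $h$ be the field of this call, and let $\bar S$ and $\bar X$ be the posterior mean vectors.

By part (2), the terminal component has posterior probability at most $(1+O(nN\zeta))q^{N-j+1}$. This is at most $0.95$, because $q^{N/2}\le e^{-N/n}\le e^{-1/9}$.

By Lemma 4(c) and (A-7), every point $s$ of a nonterminal component satisfies
$$w\cdot s\ge n\beta r-(n-2)\beta r-10nr^{0.9}=2\beta r-10nr^{0.9}.$$
Terminal points satisfy $w\cdot s\ge-10nr^{0.9}$. Using (A-6), we obtain
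$$\|\bar S\|_1\ge w\cdot\bar S\ge\frac{\beta r}{10}-10nr^{0.9}\ge\frac{\beta r}{20}\ge\frac{\varepsilon m'}{510\sqrt{c_0}}.\tag{A-9}$$

(5) *The noise cannot conceal this bias.* The convex function $\phi(h)=\log Ee^{h\cdot S}$ has $\phi(0)=0$. Jensen's inequality on the terminal component gives $\phi\ge-D'$. Therefore $h\cdot\bar S\ge\phi(h)\ge-D'$.

Normalize the likelihood on $X_i$ as $1+tx$, and assume $t\ge0$ by symmetry. Then
$$e^{2h_i}=\frac{1+(1-2p)t}{1-(1-2p)t}.$$
The posterior flip probability is at most $p$ given $S_i=1$. Given $S_i=-1$, it is $p(1+t)/(1-(1-2p)t)\le2pe^{2h_i}$. Thus
$$-2p\le\bar X_i-\bar S_i\le4pe^{2h_i},$$
and the upper bound is at most $4\varepsilon$ when $h_i\le h_0/2$. Separating the cases of a negative difference, $h_i\le h_0/2$ and $h_i>h_0/2$, we find
$$h_i(\bar X_i-\bar S_i)\ge\tfrac12h_0|\bar X_i-\bar S_i|-3h_0\varepsilon.$$
The left sides sum to at most $h_0\|\bar X\|_1+D'$. Since $h_0\ge1$ and $D'\le\varepsilon m'$, it follows that
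$$\|\bar S\|_1\le3\|\bar X\|_1+8\varepsilon m'.$$
An output with error at most $\varepsilon$ has $\|\bar X\|_1\le\varepsilon m\le2\varepsilon m'$, and hence $\|\bar S\|_1\le14\varepsilon m'$. For small $c_0$ this contradicts (A-9). The wrapper therefore makes at least $N/2$ calls.

(6) *Size of the network.* It suffices to preserve the total mass, the mass and first moment of the terminal component, and the reweighted mass and first moment for each of the $N$ calls. These are $(N+1)(m'+1)+1$ linear functionals of the root distribution. By Carathéodory's theorem, a distribution on at most that many root states has the same values. The resulting naive Bayes network is $D$-admissible and has the same posterior marginals in every call. Its root has $O(m/\varepsilon^2)$ states. □
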